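# Beating the Statistical Query Lower Bound for Learning High-Dimensional Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that learns an arbitrary mixture of $k=\mathrm{poly}(n)$ Gaussians on $\mathbb R^n$, to total variation distance $1/\mathrm{poly}(n)$, in time $2^{O(n)}$. We also show that every Statistical Query (SQ) algorithm for this task has complexity $2^{\Omega(n\log n)}$. Hence the SQ model, which is the standard source of evidence about this problem, overestimates its complexity super-polynomially. Our running time is optimal up to the constant in the exponent if Continuous LWE is exponentially hard.

The algorithm needs no separation between components and no lower bound on the weights. It allows condition numbers as large as $2^{\mathrm{poly}(n)}$, and its error degrades by only a constant factor under misspecification in Hellinger distance. When the components are nearly non-overlapping, it also recovers their parameters. More generally, for $k$ up to $\exp(n^{\Omega(1)})$ and constant accuracy, it runs in time $k^{O(n/\log n)}$, against an SQ lower bound of $k^{\Omega(n)}$.

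The proof reduces mixture learning to detecting a Fourier coefficient of size $\exp(-n^{1-\Omega(1)})$ under an arbitrary distribution. That task is solved with the Blum–Kalai–Wasserman sieve.

## 1 Introduction

### 1.1 Background and Overview

A $k$-GMM is a distribution $\sum_{i=1}^k w_iN(\mu_i,\Sigma_i)$ on $\mathbb R^n$. It can be learned to total variation distance $\epsilon$ from $\tilde O(kn^2/\epsilon^2)$ samples [ABH+18]. This paper is about the time needed to learn it.

**Statistical Query Lower Bounds.** An SQ algorithm [Kea98] sees a distribution only through approximate expectations of bounded functions. Diakonikolas, Kane and Stewart [DKS17] proved that such algorithms need complexity $n^{\Omega(k)}$ to learn $k$-GMMs when $n\ge \mathrm{poly}(k)$. Their hard instance, the *parallel pancakes*, is a stack of thin Gaussians along a hidden direction. Moment, spectral, tensor and EM methods can all be implemented with SQs, and the bound has guided the subject since.

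The known exceptions are narrow. Lattice basis reduction solves pancake instances that are exponentially thin and have arithmetic structure [ZSWB22, DK22]. These algorithms do not apply to general mixtures, and they do not tolerate constant-rate noise.

**Question 1.1.** *Can an algorithm for arbitrary GMMs be super-polynomially faster than every SQ algorithm? Can it also be robust?*

**Mixtures with Many Components.** The first question of [DKS17] asks for a $\mathrm{poly}(n,k)$-time learner. Bruna, Regev, Song and Tang [BRST21] ruled one out under lattice assumptions, using instances with $k=\mathrm{poly}(n)$. In that regime, exponential hardness of their Continuous LWE problem gives a lower bound of $2^{\Omega(n)}$.

The upper bounds are larger. Moment algorithms [MV10, BS10, BDJ+22] take time $n^{\Omega(k)}$, and exhaustive search is exponential in $kn^2$. If the means and the covariance spectra are polynomially bounded, a histogram takes time $2^{O(n\log n)}$.

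**Question 1.2.** *What is the complexity of learning a mixture of polynomially many Gaussians on $\mathbb R^n$?*

### 1.2 Our Results

For $\kappa\ge3$, let $\mathcal G_\kappa$ be the set of Gaussians $N(\mu,\Sigma)$ with $\|\mu\|_2\le\kappa$ and $\kappa^{-2}I\preceq\Sigma\preceq\kappa^2I$. Thus $\log\kappa$ plays the role of a bit length. Let $\mathcal M_{k,\kappa}$ be the set of mixtures of at most $k$ members of $\mathcal G_\kappa$. Write $d_H(p,q)=\|\sqrt p-\sqrt q\|_2$, which bounds the total variation distance from above. Put
$$L=nk\log(\kappa)/\epsilon .$$
Throughout, $n$ exceeds an absolute constant, and the algorithmic results assume $\log L\le n^{0.001}$.

**Theorem 1.1 (Density Estimation).** *There is an algorithm that, given $k,\kappa,\epsilon$ and samples from any distribution $D$ on $\mathbb R^n$, runs in time $L^{O(n/\log n)}$ and with probability at least $0.99$ outputs a positive function $q$ with*
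$$d_H(q,D)\le O(1)\cdot\min_{p\in\mathcal M_{k,\kappa}}d_H(p,D)+\epsilon .$$
*The density $q/\int q$ satisfies the same bound. Within the same time one can evaluate $q$ at a point, or (in expected time) sample from $q/\int q$.*

When $k$, $1/\epsilon$ and $\log\kappa$ are polynomial in $n$, the running time is $2^{O(n)}$. No SQ algorithm achieves this.

**Theorem 1.2 (SQ Lower Bound for Many Components).** *Let $k\ge n^2$. Any SQ algorithm that learns $\mathcal M_{k,k^2}$ to total variation distance $0.4$ with probability $2/3$ makes at least $k^{n/40}$ queries, or makes a query of tolerance less than $k^{-n/40}$.*

Together these theorems answer both parts of Question 1.1 affirmatively. They also answer Question 1.2, under Assumption 8.1, which states that homogeneous Continuous LWE needs exponential time.

**Corollary 1.3.** *Under Assumption 8.1, density estimation for mixtures of $\mathrm{poly}(n)$ Gaussians, with an evaluable hypothesis, is possible in time $2^{O(n)}$ and impossible in time $2^{o(n)}$.*

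[DKS17] also ask about parameter estimation for nearly non-overlapping mixtures. The same running time holds there.

**Theorem 1.4 (Parameter Estimation).** *There is an absolute constant $C$ with the following property. Let $D=\sum_iw_ig_i\in\mathcal M_{k,\kappa}$ satisfy $d_{TV}(g_i,g_j)\ge1-L^{-C}$ for $i\ne j$. In time $L^{O(n/\log n)}$ one can find weighted Gaussians $F_1,\dots,F_k$, some possibly zero, such that with probability at least $0.99$, after reordering, $\|F_i-w_ig_i\|_1\le\epsilon$ for all $i$.*

### 1.3 Our Approach and Techniques

**The Sieve.** The only step that goes beyond SQs is the sieve of Blum, Kalai and Wasserman [BKW03]. It splits the coordinates into $a$ blocks and cancels them one at a time by subtracting samples. On a grid of side $Q$, it detects a Fourier coefficient of size $\eta$ in time $\mathrm{poly}(Q^{n/a},\eta^{-2^a})$.

For equally spaced pancakes, this is the attack one expects by analogy with LWE. A general mixture is different. It has no single distinguished frequency, its components may be thin in many directions and at many scales, and we must output a density. Moreover, taking $a=\Omega(\log n)$ requires $\eta\ge\exp(-n^{1-\Omega(1)})$. So we cannot lose even a constant factor per dimension in the bias.

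**From Fourier Coefficients to Densities.** We look for a density $q$ with $\mathbf E_D[g/q]\le1+\epsilon$ for each component $g$. These are the first-order conditions for maximum likelihood over mixtures [Lin83]. They involve one component at a time, and they imply closeness in Hellinger distance.

Suppose $h$ is a known Gaussian, wider than $g$, with $g\le Kh$ pointwise. Then $g/h$ is at most $K$ times an average of characters. So a violated condition produces a Fourier coefficient of size $1/\mathrm{poly}(K)$, and the sieve turns it into an update to $q$.

**Reference Gaussians.** We therefore need references $h$ with $\log K\le n^{1-\Omega(1)}$. Guessing $n$ samples from one component would cost $k^n$, which is too much. We guess only $O(n^{0.9})$ samples at a time, make a small rank-one update with each, and then prune the list of candidates. A potential function shows that the updates gain more than the pruning loses.

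**Large Condition Numbers.** These two steps handle polynomial condition numbers. For larger ones, we add noise and learn a density $q$ for the smoothed data. Evaluating $q$ along a line through a sample estimates Mahalanobis lengths for that sample's component. This yields a better coordinate system, in which we repeat with less noise.

### 1.4 Related Work

Faster algorithms are known for restricted mixtures, including spherical ones [LL22, DK24] and separated ones that are centered or share a covariance [ABBKS24]. See [DKKLP25] for a matching SQ bound in the last case, and [GVV22] for hardness of GMMs from LWE. Jia and Vijayaraghavan [JV26] give a recent example where the low-degree method mispredicts the complexity of robust subspace recovery.

The sieve of [BKW03] separated SQ learning from noise-tolerant learning, using parities. Related sieves are standard for lattices and LWE [AKS01, KF15]. Kalai, Mansour and Verbin [KMV08] showed that the sieve is an improper weak learner for parities under any distribution. Our Lemma 4.1 is an integer version of their result.

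Several other ideas are borrowed. Our boosting loop is the potential argument of [TTV09], applied to density estimation by classification [GH10]. Controlling a function by its Fourier $\ell_1$ norm follows [Bar93]. Guessing samples from one component appears in [ABH+18], and our rank-one update resembles a stochastic step of Tyler's estimator [Tyl87]. Proposition 3.1 is a form of list-decodable covariance estimation, which [IK22] solve with a stronger guarantee in time $n^{\mathrm{poly}(1/\alpha)}$ for inlier fraction $\alpha$. Theorem 1.2 uses the instance and correlation lemma of [DKS17], with a sharper $\chi^2$ bound and a denser packing.

### 1.5 Discussion and Future Directions

Our speedup over SQ algorithms concerns $k\ge n^2$. It does not challenge the $n^{\Omega(k)}$ bound of [DKS17] for $n\ge\mathrm{poly}(k)$. The algorithm uses exponentially many samples, and we have not optimized its constants.

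Two questions remain. Can time $2^{O(n)}$ be achieved with polynomially many samples? Does the bound $k^{O(n/\log n)}$ persist when $n$ is fixed and $k\to\infty$?

### 1.6 Organization

Section 2 fixes definitions. Section 3 derives Theorem 1.1 from three subroutines, which Sections 4–6 construct. Section 7 proves Theorem 1.4, and Section 8 proves the lower bounds.

## 2 Definitions and Preliminaries

### 2.1 Notation and Basic Definitions

We identify a Gaussian with its density and write $\|x\|_B^2=x^TB^{-1}x$. A quantity is *moderate* if it lies between $L^{-O(1)}$ and $L^{O(1)}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $2^{-\Omega(n)}$. We only intersect $2^{o(n)}$ such events. Since $L\ge n$, the bound $L^{O(n/\log n)}$ absorbs factors of $2^{O(n)}$.

Running times count real arithmetic operations, elementary functions, random draws and table lookups. Rounding is only used to produce integers of moderate size.

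An SQ of tolerance $\tau$ specifies $f:\mathbb R^n\to[-1,1]$ and receives any value within $\tau$ of $\mathbf E_D[f]$.

**Definition 2.1.** A Gaussian $g$ is *$(\alpha,\xi)$-present* in $D$ if there is $0\le g'\le g$ with $\int g'\ge1-\xi$ and $D\ge\alpha g'$ as measures.

**Definition 2.2.** A pair $(c,B)$ with $B\succ0$ is *$P$-near* $N(\mu,\Sigma)$ if the eigenvalues $\lambda_i$ of $B^{-1}\Sigma$ satisfy
$$\sum_i|\lambda_i-1|+\|\mu-c\|_B^2\le n^{0.98},\qquad \min_i\lambda_i\ge1/P .$$

**Definition 2.3.** A positive function $q$ *$\epsilon_0$-covers* $g$ (with respect to $D$) if there is $0\le\tilde g\le g$ with $\int\tilde g\ge1-\epsilon_0$ and $\mathbf E_D[\tilde g/q]\le1+\epsilon_0$.

### 2.2 Basic Facts

Let $D^\circ$ be the law of $(X-X')/\sqrt2$ for independent $X,X'\sim D$. The first fact is immediate from Definition 2.1.

**Fact 2.4.** *Let $g=N(\mu,\Sigma)$ be $(\alpha,\xi)$-present in $D$. Then $D(E)\ge\alpha(g(E)-\xi)$ for every event $E$, and $N(0,\Sigma)$ is $(\alpha^2,2\xi)$-present in $D^\circ$. Presence is preserved when the same invertible affine map, or the same independent Gaussian noise, is applied to $g$ and $D$.*

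**Fact 2.5.** *If $Y=\sum_ia_i(Z_i^2-1)$ with independent standard Gaussians $Z_i$, then $\Pr[Y\ge0]$ and $\Pr[Y\le0]$ are both at least $1/60$.*

*Proof.* We may assume $\mathbf EY^2=2\sum a_i^2=1$. Then $\mathbf EY^4=3+48\sum a_i^4\le15$, so $\mathbf E|Y|\ge15^{-1/2}$ by Hölder's inequality. The positive and negative parts of $Y$ each have mean $\mathbf E|Y|/2$. Apply Cauchy–Schwarz to each. ∎

## 3 Density Estimation: From Components to Mixtures

Theorem 1.1 rests on three subroutines. In each, $D$ is an arbitrary distribution, the parameters $\alpha,\epsilon_0\le1$ and $P\ge2$ are moderate, and the running time is $L^{O(n/\log n)}$.

**Proposition 3.1 (Rough Shapes).** *Given $\alpha$ and $\kappa$, one can compute a moderate $P$ and a moderate-length list of positive definite matrices with the following property. For each fixed $N(\mu,\Sigma)\in\mathcal G_\kappa$ that is $(\alpha,0.001)$-present in $D$, w.o.p. some listed $B$ satisfies $\Sigma\preceq B\preceq P\Sigma$.*

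**Proposition 3.2 (Reference Gaussians).** *Given $\alpha$, $P$ and $B_{\rm in}\succ0$, one can compute a list of at most $\exp(n^{0.91})$ pairs with the following property. For each fixed $N(\mu,\Sigma)$ that is $(\alpha,0.002)$-present in $D$ and satisfies $\Sigma\preceq B_{\rm in}\preceq P\Sigma$, w.o.p. some listed pair is $nP$-near it.*

**Proposition 3.3 (Fitting).** *Given $P$, $\epsilon_0$ and a list of at most $\exp(n^{0.99})$ pairs, one can compute a positive function $q$ such that, w.o.p., $\int q\le1$ and $q$ $\epsilon_0$-covers every Gaussian that some listed pair is $P$-near. The function $q$ can be evaluated, and $q/\int q$ sampled, as in Theorem 1.1.*

*Proof of Theorem 1.1.* Let $\epsilon_0$ be a small constant multiple of $\epsilon^2$, and let $\alpha=\epsilon_0/(4k)$. Run Proposition 3.1. Run Proposition 3.2 on each matrix it returns. Run Proposition 3.3 on the union of the resulting l, obtaining $q$.

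Let $p=\sum w_ig_i$ attain the minimum in the theorem. Put $e=d_H(p,D)^2+\epsilon_0$, and let $d$ be the density of the absolutely continuous part of $D$. Then $\int d\ge1-e$ and $\|\sqrt d-\sqrt p\|_2^2\le e$. On the set $E=\{d<p/4\}$ we have $(\sqrt p-\sqrt d)^2\ge p/4$, so $p(E)\le4e$.

Call $i$ *good* if $w_i\ge\epsilon_0/k$ and $g_i(E)\le0.001$. The other indices have total weight at most $\epsilon_0+4000e$. For good $i$ we have $D\ge\alpha g_i\mathbf 1_{E^c}$, so $g_i$ is $(\alpha,0.001)$-present. Hence w.o.p. $q$ covers every good $g_i$, with some witness $\tilde g_i$.

The function $\tilde p=\sum_{i\text{ good}}w_i\tilde g_i$ satisfies
$$\tilde p\le p,\qquad \int\tilde p\ge1-O(e),\qquad\int d\,\tilde p/q\le1+\epsilon_0 .$$
In particular $\|\sqrt p-\sqrt{\tilde p}\|_2^2\le\int(p-\tilde p)=O(e)$, and so $\|\sqrt d-\sqrt{\tilde p}\|_2^2=O(e)$. Let $r=\sqrt{d\tilde p}$. Expanding the last square gives $\int r\ge1-O(e)$. Therefore
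$$\|\sqrt r-\sqrt q\|_2^2\le\int\frac{(r-q)^2}{q}=\int\frac{d\,\tilde p}{q}-2\int r+\int q=O(e).$$

Pointwise, $r$ lies between $d$ and $\tilde p$, so $\|\sqrt r-\sqrt{\tilde p}\|_2^2=O(e)$. The triangle inequality gives $d_H(q,D)=O(\sqrt e)$. Normalizing $q$ at most doubles this distance. ∎

The proof of Proposition 3.1 uses the other two propositions, so it comes last.

## 4 Fitting a Density with the Sieve

### 4.1 A Weak Learner for Characters

**Lemma 4.1.** *Let $Q,a$ be positive integers with $a\le n$, let $0<\eta<1$, and put*
$$M=(2^{a+1}Q+1)^{\lceil n/a\rceil},\qquad \eta_*=(\eta/4)^{2^a}.$$
*Suppose $(z,y)\in\{-Q,\dots,Q\}^n\times[-1,1]$ is a random pair with $|\mathbf E[ye^{i\omega\cdot z}]|\ge\eta$ for some $\omega\in\mathbb R^n$. From samples, in time $\mathrm{poly}(n,M,1/\eta_*)$, one can find $f:\mathbb Z^n\to\{-1,0,1\}$ such that $\mathbf E[yf(z)]\ge\eta_*$ with probability at least $1-2^{-n}$. Evaluating $f$ takes $a$ table lookups.*

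*Proof.* Replace $y$ by a random sign with conditional mean $y$. Split the coordinates into $a$ blocks of size at most $\lceil n/a\rceil$. Let $\tau=\eta_*/(a+1)$, and let $S_0$ consist of $N=\mathrm{poly}(n,M,1/\tau)$ samples.

Given the multiset $S_j$, divide it into *buckets* according to the value of block $j+1$. Define a distribution $S_j^+$ as follows. Draw $(z,y)$ uniformly from $S_j$, draw $(z',y')$ uniformly from its bucket (allowing the same element), and output $(z-z',yy')$. Let $S_{j+1}$ consist of $N$ independent draws from $S_j^+$. The vectors in $S_j$ vanish on the first $j$ blocks, and their entries are bounded by $2^jQ$.

*The bias survives.* Averaging over buckets and using Cauchy–Schwarz,
$$\mathbf E_{S_j^+}[ye^{i\omega\cdot z}]=\mathbf E_{\rm bucket}\Big|\mathbf E_{S_j}[ye^{i\omega\cdot z}\mid{\rm bucket}]\Big|^2\ge\Big|\mathbf E_{S_j}[ye^{i\omega\cdot z}]\Big|^2 .$$
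By Hoeffding's inequality, each sampling step changes this expectation by at most $\tau$. By induction, its modulus on $S_j$ is at least $2(\eta/4)^{2^j}$, and for $j\ge1$ so is its real part. All vectors in $S_a$ are zero, so $\mathbf E_{S_a}[y]\ge2\eta_*$.

*Pulling back a predictor.* Let $f_a\equiv1$. Given $f_{j+1}$, choose in each nonempty bucket of $S_j$ the element $(z',y')$ that maximizes the sum of $yy'f_{j+1}(z-z')$ over that bucket. For every $z$ whose block $j+1$ has that bucket's value, set $f_j(z)=y'f_{j+1}(z-z')$. Set $f_j=0$ elsewhere. A maximum is at least an average, so
$$\mathbf E_{S_j}[yf_j(z)]\ge\mathbf E_{S_j^+}[yf_{j+1}(z)].$$

Every possible $f_j$ is described by at most $aM$ table entries of $O(n\log(2^aQ))$ bits each. By Hoeffding's inequality and a union bound over all descriptions, each of the $a+1$ sampling steps changes the correlation of every such function by at most $\tau$. Thus $\mathbf E[yf_0(z)]\ge2\eta_*-(a+1)\tau=\eta_*$. ∎

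### 4.2 Proof of Proposition 3.3

Let $\zeta=\epsilon_0/20$ and $K=\exp(n^{0.992})$. To each listed pair $(c,B)$ associate
$$h=N\big(c,(1+n^{-0.01})B\big),\qquad W_h=\{x:\|x-c\|_B\le n\}.$$
Let $\mathcal H$ be the list of these Gaussians, and let $\rho$ be their uniform mixture.

When discussing a particular $h$, we use coordinates in which $c=0$ and $B=I$. Call $g_1=N(\nu,\Sigma')$ *$h$-bounded* if $\|\nu\|_2\le n$, $I/P\preceq\Sigma'\preceq I$, and $g_1\le Kh$ everywhere.

**Lemma 4.2.** *If $(c,B)$ is $P$-near $g$, then there is a sub-probability mixture $\bar g$ of $h$-bounded Gaussians such that $\tilde g=\bar g\mathbf 1_{W_h}$ satisfies $\tilde g\le g$ and $\int\tilde g\ge1-2\zeta$.*

*Proof.* Write $g=N(\mu,\Sigma)$. Obtain $\Sigma'$ by replacing each eigenvalue $\lambda_i$ of $\Sigma$ with $\lambda_i'=\min(\lambda_i,1)$. Then $g$ is the average of $N(\nu,\Sigma')$ over $\nu\sim N(\mu,\Sigma-\Sigma')$, and $\mathbf E\|\nu\|_2^2\le n^{0.98}$.

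By Gaussian concentration, $\|\nu\|_2^2=O(n^{0.98}\log L)$ except with probability $\zeta$. Let $\bar g$ retain only these values of $\nu$. For each of them, maximizing one coordinate at a time gives
$$\log\sup\frac{N(\nu,\Sigma')}{h}=\frac12\sum_i\left(\log\frac{1+n^{-0.01}}{\lambda'_i}+\frac{\nu_i^2}{1+n^{-0.01}-\lambda_i'}\right)=O(n^{0.99}\log L)\le\log K .$$
Here we used $\log(1/\lambda)\le2(1-\lambda)\log P$ for $\lambda\in[1/P,1]$. Finally, $\mathbf E_g\|x\|_2^2\le2n$, so $g(W_h^c)\le e^{-\Omega(n)}\le\zeta$. ∎

**The Algorithm.** Set $\delta=\zeta/(K|\mathcal H|)$ and $\eta=\delta^2$. Define
$$D'=(1-\delta)D+\delta\rho,\qquad\rho'=(1-\delta)\rho+\delta D .$$
Draw $y\in\{0,1\}$ uniformly. Then draw $x\sim D'$ if $y=1$, and $x\sim\rho'$ otherwise. The regression function $\pi^*(x)=\mathbf E[y\mid x]$ takes values in $[\delta,1-\delta]$.

We maintain a predictor $\pi$ with the same range, starting from $\pi\equiv1/2$. It determines the $[0,1]$-valued multipliers
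$$m_0=\frac{\delta}{1-\pi},\qquad m_h=\frac{\delta\, h\,\mathbf 1_{W_h}}{|\mathcal H|\,\rho\,\pi}\quad(h\in\mathcal H).$$
Let $Q_0=\lceil10Pn^2/\zeta\rceil$. Define $z_h(x)=\lfloor Q_0x\rfloor$ on $W_h$, in the coordinates of $h$, and $z_h=0$ off $W_h$. Let $z_0\equiv0$.

In each round, for every $h\in\mathcal H\cup\{0\}$, apply Lemma 4.1 to the pair $\big(z_h(x),(y-\pi(x))m_h(x)\big)$, with $Q=nQ_0$ and $a=\lfloor0.005\log_2n\rfloor$. Let $f$ be its output, and put $U=m_h\cdot(f\circ z_h)$. Estimate $\mathbf E[(y-\pi)U]$ to within $\eta_*/4$.

If some estimate is at least $\eta_*/2$, replace $\pi$ by $\pi+(\eta_*/4)U$ for one such $U$, clip it to $[\delta,1-\delta]$, and begin a new round. Otherwise output
$$q=\frac{q_0}{1+4\delta},\qquad\text{where }\ q_0=\frac{\rho\,\pi}{1-\pi}.$$

**Running Time.** Each update decreases $\mathbf E(\pi-\pi^*)^2$ by at least $\eta_*^2/16$, so there are $O(\eta_*^{-2})$ rounds. We have $1/\eta_*=\exp(O(n^{0.997}))$. Since $Q$ is moderate, $M=L^{O(n/\log n)}$.

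We evaluate $\pi(x)$ by replaying the updates at the single point $x$. We sample from $q/\int q$ by rejection from $\rho$, with acceptance probability $\delta\pi/(1-\pi)\in[\delta^2,1]$. All costs are therefore $L^{O(n/\log n)}$.

**Correctness.** By Lemma 4.1, w.o.p. the final predictor satisfies
$$\big|\mathbf E[(y-\pi)\,m_h\,e^{i\omega\cdot z_h}]\big|\le\eta\qquad\text{for all }h\in\mathcal H\cup\{0\}\text{ and }\omega\in\mathbb R^n.\tag{1}$$
For any bounded function $U$,
$$2\,\mathbf E[(y-\pi)U]=\mathbf E_{D'}[(1-\pi)U]-\mathbf E_{\rho'}[\pi U].\tag{2}$$
Taking $U=m_0$ gives $(1-\delta)\int q_0\le\mathbf E_{\rho'}[\pi/(1-\pi)]\le1+2\delta$. Hence $\int q\le1$.

Now let $g_1$ be $h$-bounded, and put $t=g_1/h$. For some $x_0$, some $A\succ0$ and some $K_1\le K$,
$$t(x)=K_1e^{-(x-x_0)^TA(x-x_0)/2}=K_1\,\mathbf E_{\omega\sim N(0,A)}\,e^{i\omega\cdot(x-x_0)} .$$
Let $\bar t(x)=t(z_h(x)/Q_0)\mathbf 1_{W_h}(x)$. Averaging (1) over frequencies gives $|\mathbf E[(y-\pi)m_h\bar t\,]|\le K\eta$. By (2),
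$$\mathbf E_{D'}\Big[\frac{h\bar t}{q_0}\Big]\le\mathbf E_{\rho'}\Big[\frac{h\bar t}{\rho}\Big]+\frac{2K|\mathcal H|\eta}{\delta}\le\int h\bar t+\delta K|\mathcal H|+2\zeta=\int h\bar t+3\zeta .$$

The effect of rounding may far exceed $\eta$, but we only need to control it multiplicatively. On the ball of radius $n+1$ we have $\|\nabla\log t\|_2\le10Pn$. Hence $e^{-\zeta}t\le\bar t\le e^\zeta t$ on $W_h$, and
$$\mathbf E_D\big[g_1\mathbf 1_{W_h}/q\big]\le\frac{1+4\delta}{1-\delta}\,e^\zeta(e^\zeta+3\zeta)\le1+\epsilon_0 .$$
Averaging this over the mixture in Lemma 4.2 proves the proposition. ∎

## 5 Finding Reference Gaussians

Here we prove Proposition 3.2. Change coordinates so that $B_{\rm in}=I$. Then $I/P\preceq\Sigma\preceq I$. Put
$$T=\sqrt n,\qquad\gamma=n^{-0.04}/100,\qquad m=\lceil n^{0.9}\rceil,\qquad\beta=\alpha^2/200 .$$
Let $Z\sim N(0,\Sigma)$. By Fact 2.4, any event with probability at least $0.01$ for $Z$ has $D^\circ$-probability at least $\beta$.

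### 5.1 A Potential Function and Two Local Moves

For $B\succ0$, let $\ell_B(z)=\|z\|_B^2+\log\det B$. Let $\lambda_i$ be the eigenvalues of $B^{-1}\Sigma$, and let $\tilde\lambda_i=\lambda_i/(1+\lambda_i/T)$. Define
$$\Phi(B)=\mathbf E\,\ell_B(Z)=\sum_i\lambda_i+\log\det B,$$
$$\Psi(B)=-2T\log\mathbf E\,e^{-\ell_B(Z)/(2T)}=T\sum_i\log(1+\lambda_i/T)+\log\det B,$$
$$R(B)=\sum_i\lambda_i\tilde\lambda_i\Big/\sum_i\lambda_i .$$
The potential $\Psi$ controls the lower tail of $\ell_B(Z)$, which is what pruning requires. Note that $\Psi(I)\le n$, and that $\Psi(B)\ge\log\det\Sigma\ge-n\log P$ for every $B$.

Call $B$ *balanced* if $R(B)\le1+2\gamma$ and $\sum_i\tilde\lambda_i\ge(1-2\gamma)n$.

**Lemma 5.1.** *If $R(B)\le T/2$, then $\Phi(B)\le\Psi(B)+2nR(B)^2/T$. If $B$ is balanced, then $\sum_i|\lambda_i-1|\le0.4\,n^{0.98}$.*

*Proof.* Write $R=R(B)$, $S=\sum\lambda_i$ and $\tilde S=\sum\tilde\lambda_i$. Since $\lambda_i-\tilde\lambda_i=\lambda_i\tilde\lambda_i/T$, we have $S-\tilde S=RS/T$. Chebyshev's sum inequality gives $\tilde S\le nR$. So if $R\le T/2$, then $S\le2nR$ and $S-\tilde S\le2nR^2/T$. The first claim follows because $T\log(1+\lambda_i/T)\ge\tilde\lambda_i$.

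If $B$ is balanced, these bounds give $S-\tilde S\le\gamma n$ and $S\le(1+3\gamma)n$. Hence
$$\sum_i(\tilde\lambda_i-1)^2\le RS-2\tilde S+n\le10\gamma n .$$
Therefore $\sum|\lambda_i-1|\le n\sqrt{10\gamma}+\gamma n\le4n\sqrt\gamma$. ∎

To *shrink* $B$ is to replace it by $B/(1+\gamma)$. To *stretch* $B$ along $z$ is to replace it by $B+\gamma zz^T/\|z\|_B^2$; if $z=0$ we do nothing.

**Lemma 5.2.** *(i) If $\sum\tilde\lambda_i<(1-2\gamma)n$, shrinking decreases $\Psi$ by at least $n\gamma^2$.*

*(ii) If $R(B)>1+2\gamma$, then with probability at least $\beta$ over $z\sim D^\circ$, stretching along $z$ decreases $\Psi$ by at least $\gamma(R(B)-1)/4\ge\gamma^2/2$.*

*Proof.* (i) The change in $\Psi$ is
$$T\sum_i\log(1+\gamma\tilde\lambda_i/T)-n\log(1+\gamma)\le n\gamma(1-2\gamma)-n(\gamma-\gamma^2/2)\le-n\gamma^2 .$$

(ii) Use coordinates in which $B=I$ and $\Sigma$ is diagonal, and write $z_i=\sqrt{\lambda_i}\,u_i$. Set
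$$R_z=\sum_i\lambda_i\tilde\lambda_iu_i^2\Big/\sum_i\lambda_iu_i^2,$$
so that $z^T(B+\Sigma/T)^{-1}z=(1-R_z/T)\|z\|_B^2$. We have $\Psi(B)=T\log\det(B+\Sigma/T)-(T-1)\log\det B$. By the matrix determinant lemma, stretching changes $\Psi$ by
$$\log(1+\gamma)+T\log\Big(1-\frac{\gamma R_z}{T(1+\gamma)}\Big)\le-\frac{\gamma(R_z-1-\gamma)}{1+\gamma}.$$

This is at most $-\gamma(R(B)-1)/4$ whenever $R_z\ge R(B)$. That condition reads $\sum_i\lambda_i(\tilde\lambda_i-R(B))u_i^2\ge0$, and its coefficients sum to zero. By Fact 2.5 it has probability at least $1/60$ for $z=Z$, and hence at least $\beta$ under $D^\circ$. ∎

### 5.2 Proof of Proposition 3.2

A *walk* consists of $2m$ steps. Each step is, with equal probability, a shrink or a stretch along a fresh sample from $D^\circ$.

**Covariance Search Algorithm:**

1. Start with $\mathcal L=\{I\}$.
2. Let $u=\min_{B\in\mathcal L}\ell_B$. Run $\lceil n(2/\beta)^{2m}\rceil$ independent walks from each member of $\mathcal L$. Let $\mathcal C$ be the set of all matrices visited, including the starting points.
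3. For each $B\in\mathcal C$, estimate to within $\beta/4$ the $D^\circ$-probability of
$$E_B=\{z:\ |u(z)|\le n^2,\ \ell_B(z)\le u(z)-1\}.$$
4. If some estimate is at least $\beta/2$, add one such $B$ to $\mathcal L$ and return to Step 2. Otherwise output $\mathcal C$.

Clip $u$ to $[-n^2-1,n^2]$. Each addition lowers the $D^\circ$-mean of the clipped function by at least $\beta/4$. So $|\mathcal L|=O(n^2/\beta)$ is moderate, and both $|\mathcal C|$ and the running time are $\exp(O(m\log L))$.

**Lemma 5.3.** *W.o.p. the output contains a balanced matrix.*

*Proof.* In any iteration, let $B_0$ minimize $\Psi$ over $\mathcal L$. Call a walk from $B_0$ *lucky* if each of its steps behaves as follows until a balanced matrix is reached. If $R(B)>1+2\gamma$, the step is a stretch achieving the decrease in Lemma 5.2(ii). Otherwise it is a shrink. A walk is lucky with probability at least $(\beta/2)^{2m}$, so w.o.p. every iteration includes a lucky walk.

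Suppose a lucky walk $B_0,\dots,B_{2m}$ contains no balanced matrix. We show that this iteration is not the last.

Each step lowers $\Psi$ by at least $\gamma^2/2$. Some $B\in\{B_m,\dots,B_{2m-1}\}$ has $R(B)\le n^{0.15}$. Otherwise the last $m$ steps would lower $\Psi$ by $\Omega(m\gamma n^{0.15})=\Omega(n^{1.01})$, which exceeds the available range $n+n\log P$. For this $B$, Lemma 5.1 gives
$$\Phi(B)\le\Psi(B_0)-m\gamma^2/2+2n^{0.8}\le\Psi(B_0)-n^{0.81}.$$
By Fact 2.5, $\ell_B(Z)\le\Psi(B_0)-n^{0.81}$ with probability at least $1/60$.

On the other hand, $\mathbf E\,e^{-u(Z)/(2T)}\le|\mathcal L|\,e^{-\Psi(B_0)/(2T)}$. By Markov's inequality, with probability at least $0.999$,
$$u(Z)\ge\Psi(B_0)-2T\log(1000|\mathcal L|)\ge\Psi(B_0)-n^{0.6}\ge-n^2 .$$
Also $u(Z)\le\|Z\|_2^2\le n^2$ with probability at least $0.999$. Thus $\Pr[Z\in E_B]\ge0.01$, so $D^\circ(E_B)\ge\beta$, and Step 4 adds a matrix. ∎

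Replace each $B\in\mathcal C$ by $\hat B=(B^{-1}+I/n)^{-1}$. This adds $\Sigma/n$ to $\Sigma^{1/2}B^{-1}\Sigma^{1/2}$. If $B$ is balanced, the eigenvalues $\hat\lambda_i$ of $\hat B^{-1}\Sigma$ therefore satisfy $\hat\lambda_i\ge1/(nP)$ and $\sum|\hat\lambda_i-1|\le0.4n^{0.98}+1$.

It remains to find a center. Let $m_0=\lceil\sqrt n\rceil$, and form $\lceil n(4/\alpha)^{m_0}\rceil$ independent averages of $m_0$ samples from $D$. Fix $\hat B$ coming from a balanced matrix. For any vector $s$, the event
$$s^T\hat B^{-1}(x-\mu)\le0\quad\text{and}\quad\|x-\mu\|_{\hat B}^2\le20n$$
has probability at least $0.4$ under $N(\mu,\Sigma)$, and so at least $\alpha/4$ under $D$.

Apply this with $s$ equal to the running sum of the vectors $x_j-\mu$. With probability at least $(\alpha/4)^{m_0}$, the full sum has squared norm at most $20nm_0$. So w.o.p. some average $c$ has $\|c-\mu\|^2_{\hat B}\le20\sqrt n$.

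Output all pairs $(c,\hat B)$. There are at most $\exp(n^{0.91})$ of them, and w.o.p. one is $nP$-near $N(\mu,\Sigma)$. ∎

## 6 Handling Large Condition Numbers

Fix a Gaussian as in Proposition 3.1. Then $N(0,\Sigma)$ is $(\alpha^2,0.002)$-present in $D^\circ$. Let $N_1=\lceil4n/\alpha^2\rceil$. We alternate the following two operations.

**Lemma 6.1 (Refinement).** *There is a moderate $P_1$, depending only on $n$ and $\alpha$, with the following property. Given $B\succ0$ and a moderate $s\le1$, one can compute $N_1$ positive definite matrices in time $L^{O(n/\log n)}$. If $\Sigma\preceq B$, then w.o.p. one of them, $C$, satisfies $\Sigma\preceq C\preceq P_1(\Sigma+s^2B)$.*

**Lemma 6.2 (Pruning).** *Given a list $\mathcal C$ of at most $N_1^2$ positive definite matrices, one can compute in moderate time a list of at most $N_1$ such matrices. For any fixed $C^*\in\mathcal C$ with $\Sigma\preceq C^*$, w.o.p. some output $B$ satisfies $\Sigma\preceq B\preceq P_2C^*$, where $P_2=1000nN_1^6$.*

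*Proof of Proposition 3.1.* Since $P_1$ does not depend on $s$, we may take $s^2=1/(2P_1P_2)$. Start from the list $\{\kappa^2I\}$. In each round, refine every member and prune the union of the results.

If some member satisfies $\Sigma\preceq B\preceq t\Sigma$ before a round, then w.o.p. some member satisfies $\Sigma\preceq B\preceq(P_1P_2+t/2)\Sigma$ after it. Initially $t=\kappa^4$. After $\lceil4\log_2\kappa\rceil$ rounds, the proposition holds with $P=2P_1P_2+1$. ∎

### 6.1 Proof of Lemma 6.1

Change coordinates so that $B=I$. Let
$$\Sigma_s=\Sigma+s^2I,\qquad g=N(0,\Sigma_s),\qquad D_s=D^\circ*N(0,s^2I),$$
and write $\|\cdot\|$ for $\|\cdot\|_{\Sigma_s}$. Then $g$ is $(\alpha^2,0.002)$-present in $D_s$, and $\Sigma_s\preceq2I\preceq2s^{-2}\Sigma_s$. Propositions 3.2 and 3.3, applied to $D_s$, w.o.p. give a function $q$ with $\int q\le1$ that $0.001$-covers $g$.

Let $g'$ and $\tilde g$ witness presence and covering, so that $\int g'\tilde g/q\le2/\alpha^2$. The set $\{\tilde g/q>1000/\alpha^2\}$ has $g'$-measure at most $0.002$, and hence $g$-measure at most $0.004$. The set $\{\tilde g<g/2\}$ has $g$-measure at most $0.002$. With $\theta=\alpha^2/2000$, we conclude that
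$$\Pr_{x\sim g}[q(x)<\theta g(x)]\le0.006.\tag{3}$$

**The Procedure.** Let $N_0$ be a large constant multiple of $n$. Draw $N=\lceil4N_0/\alpha^2\rceil$ *test vectors* from $D^\circ$, and put $J=\lceil40000N/\theta^2\rceil$. Say that a point $x$ *accepts* $v$ if
$$q\Big(x+\frac{jv}{nJ}\Big)\ge\frac{\theta}{200}\,q(x)$$
for at least half of the indices $j\in\{1,\dots,J\}$. Draw $N_1$ points $x$ from $D_s$, and for each one output
$$C_x=s^2I+100\sum_{v\text{ accepted by }x}vv^T .$$

To analyze this, fix $q$ and the test vectors, and first suppose that $x\sim g$.

**Claim 6.3.** *A vector $v$ with $\|v\|\le n/100$ is rejected with probability at most $0.06$.*

*Proof.* Each shift $u=jv/(nJ)$ has $\|u\|\le0.01$, so the law of $x+u$ is within total variation distance $0.004$ of $g$. Consider the inequalities
$$q(x+u)\ge\theta g(x+u),\qquad g(x+u)\ge g(x)/2,\qquad q(x)\le100g(x).$$
Each fails with probability at most $0.01$: the first by (3), the second by a Gaussian tail bound, and the third by Markov's inequality. Together they imply that index $j$ passes. So the expected fraction of failing indices is at most $0.03$, and Markov's inequality gives the claim. ∎

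**Claim 6.4.** *If $\|v\|\ge n^2J$, the probability that $x$ accepts $v$ and $q(x)\ge\theta g(x)$ is at most $0.01/N+2e^{-n^2/8}$.*

*Proof.* Let $u=v/(nJ)$, so $\|u\|\ge n$. The slab $W=\{x:|u^T\Sigma_s^{-1}x|<\|u\|^2/2\}$ satisfies $g(W^c)\le2e^{-n^2/8}$. Its translates $W+ju$ are pairwise disjoint, so
$$\mathbf E_{x\sim g}\Big[\mathbf 1_W(x)\sum_{j=1}^J\frac{q(x+ju)}{g(x)}\Big]=\sum_{j=1}^J\int_{W+ju}q\le1 .$$
On the event in the claim, the inner sum is at least $J\theta^2/400\ge100N$. Apply Markov's inequality. ∎

**Completing the Proof.** By presence, $D^\circ$ is a mixture in which one part has weight at least $0.998\alpha^2$ and density at most $1.003$ times that of $N(0,\Sigma)$. W.o.p. at least $N_0$ test vectors come from that part. Call the first $N_0$ of them *inliers*.

W.o.p. every inlier has $\|v\|\le\|v\|_\Sigma\le n/100$. Slabs have VC dimension $O(n)$. So w.o.p., for every $w\in\mathbb R^n$, at least half of the inliers satisfy $(w\cdot v)^2\ge w^T\Sigma w/100$.

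By Claim 6.3 and Markov's inequality, with probability at least $0.76$ the point $x$ rejects at most a quarter of the inliers. In that case every $w$ has an accepted inlier with $100(w\cdot v)^2\ge w^T\Sigma w$, so $C_x\succeq\Sigma$.

By (3) and Claim 6.4, with probability at least $0.98$ every accepted test vector has $\|v\|<n^2J$. Since $vv^T\preceq\|v\|^2\Sigma_s$, this gives $C_x\preceq P_1\Sigma_s$ for $P_1=1+100Nn^4J^2$.

Both conclusions hold with probability at least $0.7$ under $g$, and so with probability at least $\alpha^2/2$ under $D_s$. W.o.p. one of the $N_1$ points succeeds. ∎

### 6.2 Proof of Lemma 6.2

Draw $N_1$ points $z$ from $D^\circ$. For each, let $\mathcal C_z=\{C\in\mathcal C:\|z\|_C^2\le10n\}$. If this set is nonempty, output
$$B_z=P_2\Big(\sum_{C\in\mathcal C_z}C^{-1}\Big)^{-1}.$$

Suppose $z\sim N(0,\Sigma)$. Then $C^*\in\mathcal C_z$ with probability at least $0.9$, in which case $B_z\preceq P_2C^*$.

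If $C^{-1}\Sigma$ has an eigenvalue $\lambda>1000nN_1^4$, then $\Pr[C\in\mathcal C_z]\le\sqrt{10n/\lambda}\le1/(10N_1^2)$. So with probability at least $0.9$, every $C\in\mathcal C_z$ satisfies $C^{-1}\preceq1000nN_1^4\,\Sigma^{-1}$, in which case $B_z\succeq\Sigma$.

Both events hold with $D^\circ$-probability at least $\alpha^2/2$. W.o.p. they hold for one of the $N_1$ points. ∎

## 7 Parameter Estimation for Separated GMMs

Near a typical sample of a separated mixture, the log-density is almost exactly quadratic. We read off this quadratic from $q$.

We use two standard facts about a quadratic polynomial $R$. First, let $F$ be a weighted Gaussian. If the coefficients of $R$ are at most $\tau\le n^{-10}$ in coordinates that standardize $F$, then $Fe^R$ is a weighted Gaussian and $\|Fe^R-F\|_1\le n^{O(1)}\tau\|F\|_1$. Second, under any Gaussian, $\Pr[|R|\le\tau\|R\|_2]=O(\sqrt\tau)$ [CW01].

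*Proof of Theorem 1.4.* Run Proposition 3.1 with $\alpha=\epsilon$, obtaining a list $\mathcal B$ and a moderate $P$. Put $\sigma=1/(10n^2\sqrt P)$. Let $\zeta=L^{-C_0}$ for a large constant $C_0$, and take $C$ much larger than $C_0$. The proof of Theorem 1.1 works for any moderate accuracy, so we can compute $q$ with $\|q-D\|_1\le L^{-C}$.

For each $i$ with $w_i\ge\zeta/k$, let $A_i=\{|\log(q/(w_ig_i))|\le\zeta\}$. For $t\le1$ and $j\ne i$, we have
$$g_i\big(g_j>tg_i\big)\le L^{-C}/t,\qquad g_i\big(|q-D|>tw_ig_i\big)\le L^{-C}/(tw_i).$$
Taking $t=\zeta w_i/4$ shows that $g_i(A_i)\ge1-\zeta$. Consequently $q$ has mass at most $3\zeta$ outside $\bigcup_iA_i$.

**Generating Candidates.** Draw $\lceil4n/\epsilon\rceil$ samples $x$ from $D$. For each $x$ and each $B\in\mathcal B$, interpolate $\log q$ by a quadratic at the nodes
$$x+\sigma B^{1/2}(e_a+e_b),\qquad0\le a\le b\le n,$$
where $e_0=0$ and $e_1,\dots,e_n$ is the standard basis. Let $F$ be the exponential of the interpolant.

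Discard $F$ unless it is a weighted Gaussian with mass in $[\epsilon/2,2]$. Next, estimate to within $0.1$ the probability of $A_F=\{|\log(F/q)|\le\zeta^{1/3}\}$ under $F/\int F$. Keep $F$ if the estimate is at least $0.8$.

**Every Heavy Component Is Found.** Suppose $w_i\ge\epsilon$, and choose $B\in\mathcal B$ with $\Sigma_i\preceq B\preceq P\Sigma_i$. If $x\sim g_i$, the law of each node is within total variation distance $\sigma\sqrt P$ of $g_i$. So with probability at least $1/2$, all nodes lie in $A_i$ and $\|x-\mu_i\|_{\Sigma_i}\le n$. W.o.p. this happens for one of the samples.

The coefficients of a quadratic are finite differences of its values at the nodes. Hence $\log(F/(w_ig_i))$ has coefficients at most $n^{O(1)}\zeta/\sigma^2\le\sqrt\zeta$ in coordinates that standardize $g_i$. By the first fact, $\|F-w_ig_i\|_1\le n^{O(1)}\sqrt\zeta\,w_i$. Moreover $A_F$ has probability at least $0.9$, so $F$ is kept.

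**Every Kept Candidate Is Correct.** Under $F/\int F$, the set $A_F$ has probability at least $0.7$, while $A_F\setminus\bigcup_i A_i$ has probability $O(\zeta/\epsilon)$. So some $A_F\cap A_i$ has probability at least $1/(2k)$.

On that set, the quadratic $\log(w_ig_i/F)$ is at most $2\zeta^{1/3}$ in absolute value. By the second fact, its $L_2$ norm is $O(k^2\zeta^{1/3})$. By the first, $\|F-w_ig_i\|_1\le\epsilon/100$. In particular $w_i\ge\epsilon/3$.

Distinct components of weight at least $\epsilon/3$ are at $L_1$ distance at least $\epsilon/3$. We can therefore group the kept candidates by their pairwise $L_1$ distances, estimated by sampling. Output one candidate per group, and pad with zeros. Every component left without a candidate has weight below $\epsilon$. ∎

## 8 Lower Bounds

### 8.1 Proof of Theorem 1.2

Let $x_i$ and $w_i$ be the nodes and weights of the $k$-point Gauss quadrature for $N(0,1)$. Put $\delta=k^{-4}$ and
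$$A=\sum_{i=1}^kw_iN\big(\sqrt{1-\delta}\,x_i,\ \delta\big).$$
For a unit vector $v$, let $P_v$ have marginal $A$ along $v$ and be an independent standard Gaussian on $v^\perp$. Let $G=N(0,I)$.

By [DKS17, Lemma 4.3 and Corollary 4.4], $|x_i|=O(\sqrt k)$ and $A$ matches $2k-1$ moments of $N(0,1)$. Thus $P_v\in\mathcal M_{k,k^2}$. Their correlation lemma [DKS17, Lemma 3.4] then states that
$$\Big|\int P_vP_{v'}/G-1\Big|\le|v\cdot v'|^{2k}\,\chi^2\big(A,N(0,1)\big).\tag{4}$$
Their bound on the last factor is exponential in $k$, and we need a polynomial one.

**Lemma.** $\chi^2(A,N(0,1))\le3/\delta$.

*Proof.* The true integral of a smooth $f$, minus its quadrature, is a positive multiple of $f^{(2k)}$ at some point [AS72, 25.4.46]. So the quadrature never overestimates an even moment, and
$$\sum_iw_ie^{x_i^2/4}\le\mathbf E_{X\sim N(0,1)}e^{X^2/4}=\sqrt2 .$$
The orthonormal Hermite polynomials $h_j$ satisfy Cramér's inequality $|h_j(x)|\le1.09\,e^{x^2/4}$ [AS72, 22.14.17]. Therefore
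$$\big(\mathbf E_Ah_j\big)^2=(1-\delta)^j\Big(\sum_iw_ih_j(x_i)\Big)^2\le3(1-\delta)^j .$$
Summing over $j\ge1$ proves the lemma. ∎

**The Packing.** Let $\theta=k^{-1/8}$. A spherical cap of Euclidean radius $\theta$ has normalized measure at most $\theta^{n-1}/2$. Greedy selection therefore gives a set $V$ of $\lceil k^{n/10}\rceil$ unit vectors with $|v\cdot v'|\le1-\theta^2/2$ for all distinct $v,v'\in V$.

The distributions $P_v$, $v\in V$, are far apart. Let $E_v$ be the event that $v\cdot x$ lies within $3\sqrt\delta$ of a component mean of $A$. Then $P_v(E_v)\ge0.99$. Under $P_{v'}$, the variable $v\cdot x$ has an independent Gaussian summand of variance at least $\theta^2/2$, so its density is at most $1/\theta$. Hence $P_{v'}(E_v)\le6k\sqrt\delta/\theta\le0.01$. So no hypothesis is within $0.4$ of two of these distributions.

**Counting Queries.** Consider the Gram matrix of the functions $P_v/G-1$ in $L_2(G)$. By (4) and the lemma, its diagonal entries are at most $3k^4$, and its other entries are at most $3k^4e^{-k^{3/4}}$ in absolute value. Since $k\ge n^2$, we have $|V|e^{-k^{3/4}}=o(1)$. So the matrix has operator norm at most $4k^4$. For every query $f$, it follows that
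$$\sum_{v\in V}\big(\mathbf E_{P_v}f-\mathbf E_Gf\big)^2\le4k^4 .$$

Fix the random bits of an algorithm that makes fewer than $k^{n/40}$ queries, each of tolerance at least $k^{-n/40}$. Answer every query with $\mathbf E_Gf$. Each answer is invalid for at most $4k^{4+n/20}$ vectors $v$. So the whole transcript is valid for all but $4k^{4+3n/40}=o(|V|)$ of them, and the resulting output is correct for at most one. Against an oracle that gives these answers whenever they are valid, the success probability on a uniformly random $v\in V$ is $o(1)$. ∎

### 8.2 Proof of Corollary 1.3

The homogeneous Continuous LWE distribution [BRST21] with hidden unit vector $v$ has density proportional to
$$e^{-\pi\|x\|_2^2}\sum_{j\in\mathbb Z}e^{-\pi(j-\gamma\, v\cdot x)^2/\beta^2}.$$
Let $G_0=N(0,I/(2\pi))$.

**Assumption 8.1.** *There are $\gamma(n)\ge1$ and $\beta(n)\le1/32$, with $\gamma$ and $1/\beta$ polynomially bounded, for which no $2^{o(n)}$-time algorithm distinguishes this distribution (with uniformly random $v$) from $G_0$ with constant advantage.*

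The evidence for this assumption is the dimension-preserving quantum reduction of [BRST21] from worst-case lattice problems with polynomial approximation factors. The best known algorithms for those problems take time $2^{\Theta(n)}$.

The upper bound in Corollary 1.3 is Theorem 1.1. The lower bound is the argument of [BRST21], which we recall.

Each term of the sum above contributes a weighted Gaussian in $\mathcal G_{\mathrm{poly}(n)}$. Dropping the terms with $|j|>\gamma n$ changes the distribution by $e^{-\Omega(n^2)}$ in total variation distance, which $2^{o(n)}$ samples cannot detect. So a GMM learner with accuracy $0.01$ succeeds on this distribution, as well as on $G_0$.

For $\gamma\ge1$ and $\beta\le1/32$, these two distributions are at total variation distance more than $1/2$ [BRST21]. Given the learner's hypothesis $q$, estimating $\mathbf E_{G_0}[\min(q/G_0,1)]$ from a constant number of evaluations therefore tells them apart. A learner whose running time and evaluation time are both $2^{o(n)}$ would contradict Assumption 8.1. ∎
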